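# DECOMPOSE FIRST OR OPTIMIZE FIRST: THE UNCONDITIONALLY CONVERGENT TWO-SUBDOMAIN SCHWARZ METHODS FOR POISSON CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A domain decomposition method for an optimal control problem can be built from the optimality system, or from an optimization algorithm for the decomposed problem. We show that robustness decides between the two approaches. We study relaxed alternating Schwarz methods with two subdomains for linear quadratic control of the Poisson equation, at the continuous level and in dimension $d\ge2$. The linear transmission conditions may be nonlocal and may couple state and adjoint state. They must be consistent, stable for the Laplace equation, and independent of the control region, the observation region and the weights in the cost. We prove that such a method converges for all regions and weights if and only if it is an alternating direction augmented Lagrangian method, possibly with a skew-symmetric term in the penalty operator, with relaxation parameter in an explicit range. Convergence refers to the control and the observed state, for initial errors in a dense subspace. Every method in this class that treats state and adjoint state separately is, for some problem, ill posed or divergent for all positive relaxation parameters. The main tool is a description of the closure of the set of Dirichlet-to-Neumann operators of the optimality system.

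**Key words.** Domain decomposition, Optimal control, Augmented Lagrangian, Transmission conditions

**MSC codes.** 49M27, 65N55, 49N10

## 1. Introduction.

There are two ways to obtain a domain decomposition (DD) method for a PDE constrained problem

$$\min_{y,u}\ \mathcal J(y,u)\quad\text{s.t.}\quad g(y,u)=0. \tag{1.1}$$

One can write the optimality system for the state $y$ and the adjoint state $p$, and apply to it a DD method for PDEs (*optimize-then-decompose*). One can also split (1.1) into subdomain problems linked by continuity constraints, and treat these by an optimization algorithm (*decompose-then-optimize*). Cocquet, Gander and Vieira [3] set the two approaches side by side and developed the second with an augmented Lagrangian. This raises the question of whether the order matters: does the second approach give a guarantee that other transmission conditions cannot give?

When control and observation act on the whole domain, both approaches work. Convergence is known for the classical Schwarz method [8], for substructuring methods [6] and for optimized Schwarz methods [16]. Benamou [1] introduced Robin conditions that couple $y$ and $p$. He analyzed them by an energy estimate in the manner of Lions [12], and Lagnese and Leugering [11] developed this technique for many other control problems. The link between Robin methods, augmented Lagrangians and the splitting algorithms of [13] is classical, see [7]. These works establish convergence for particular transmission conditions.

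The closest necessary conditions that we know come from abstract optimization. Ryu [15] proved that Douglas–Rachford splitting is the only method that converges for all pairs of maximal monotone operators, among those that use each resolvent once and do not enlarge the space. Nilsson, Åkerman and Giselsson [14] showed that two different step sizes are allowed for convex functions, and found the exact range of relaxation parameters. In both papers the subproblems are assumed to be resolvents with scalar step sizes, and a counterexample may be any monotone operator or convex function. In our question the form of the subproblems is the unknown, and a counterexample has to be a control problem for the given PDE.

We answer the question for the Poisson equation and two subdomains. We fix arbitrary linear transmission conditions, subject to Assumption 2.1, and let the control region, the observation region and the weights vary. Theorem 3.1 shows that the method converges for all these problems exactly when its transmission conditions are those of an augmented Lagrangian, up to a skew-symmetric term, and the relaxation parameter lies in an explicit interval. For Robin conditions with $2\times2$ matrices this gives a complete list. For standard methods such as Dirichlet–Neumann and Robin–Robin, we also show that Krylov acceleration can stagnate for any number of steps.

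The proof rests on Theorem 3.2. Green's formula imposes a symmetry and a sign condition on the Dirichlet-to-Neumann operator of the optimality system. We show that every compact perturbation compatible with these conditions can be approximated with small control and observation balls, placed in any given open set. This is in the spirit of the closure theorem of Camar-Eddine and Seppecher [2] for elasticity. The idea of deriving the structure of a system from its stability in all passive environments goes back to Colgate and Hogan [4].

Section 2 defines the class of methods, and Section 3 proves the classification. Section 4 applies it to known methods, and Section 5 concludes. Theorem 3.2 is proved in Appendix A.

**Notations.** All spaces are real, and are complexified when we speak of spectra. Duality pairings are written $\langle\cdot,\cdot\rangle$, and $V^\perp$ is the annihilator of $V$. If $\mathbf z=(z^1,\dots,z^m)$ is a row of vectors and $\beta$ a bilinear form, then $\beta(\mathbf z,\mathbf z)$ is the matrix with entries $\beta(z^j,z^l)$. SPD means symmetric positive definite.

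## 2. Schwarz methods with general transmission conditions.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Our model problem is

$$\min\ \frac\gamma2\|y-y_{\rm target}\|^2_{L^2(\omega_o)}+\frac\alpha2\|u\|^2_{L^2(\omega_c)}\quad\text{s.t.}\quad-\Delta y=f+1_{\omega_c}u,\quad y\in H^1_0(\Omega). \tag{2.1}$$

A *configuration* is a choice of measurable sets $\omega_c,\omega_o\subset\Omega$ and of weights $\alpha,\gamma>0$. It is *empty* if both sets are empty.

A Lipschitz interface $\Gamma$ cuts $\Omega$ into two connected Lipschitz domains $\Omega_1,\Omega_2$, with outer normals $\mathbf n_1=\mathbf n$ and $\mathbf n_2=-\mathbf n$ on $\Gamma$. We put $\Lambda=H^{1/2}_{00}(\Gamma)$. By linearity it suffices to study the errors, which satisfy $u=p/\alpha$ on $\omega_c$ and

$$-\Delta y=\alpha^{-1}1_{\omega_c}p,\qquad-\Delta p=-\gamma1_{\omega_o}y\quad\text{in }\Omega_i,\qquad y=p=0\quad\text{on }\partial\Omega_i\setminus\Gamma. \tag{2.2}$$

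We arrange the Cauchy data on $\Gamma$ as $z=(x,\xi)\in Z:=X\times X^*$, where

$$x=(y,\partial_{\mathbf n}y)\in X:=\Lambda\times\Lambda^*,\qquad\xi=(\partial_{\mathbf n}p,-p)\in X^*.$$

Let $L_i\subset Z$ be the space of Cauchy data of $H^1$ solutions of (2.2). Define $\beta(z,z')=\langle\xi,x'\rangle$. Let $Q$ and $W$ be the symmetric and skew-symmetric parts of $\beta$, and write $Q(z)=Q(z,z)$. Green's formula gives

$$(-1)^{i+1}\beta(z,z')=\gamma\int_{\omega_o\cap\Omega_i}yy'+\alpha\int_{\omega_c\cap\Omega_i}uu',\qquad z,z'\in L_i. \tag{2.3}$$

A linear transmission condition $\mathcal B_iz_{\rm new}=\mathcal B_iz_{\rm old}$ depends only on the kernel of $\mathcal B_i$. We therefore describe a method by two closed subspaces $N_1,N_2\subset Z$ and a relaxation parameter $\theta>0$. **These data do not depend on the configuration.**

> **Algorithm 2.1: Relaxed alternating Schwarz method, written for the errors**
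>
> Given $z^0\in Z$, for $k=0,1,\dots$
> 1. Solve in $\Omega_1$: find $z_1^k\in L_1$ with $z_1^k-z^k\in N_1$.
> 2. Solve in $\Omega_2$: find $z_2^k\in L_2$ with $z_2^k-z_1^k\in N_2$.
> 3. Relax: $z^{k+1}=(1-\theta)z^k+\theta z_2^k$.

The method is *well posed* if $Z=L_i\oplus N_i$ for $i=1,2$. In that case let $P_i$ be the projection onto $L_i$ along $N_i$, and set

$$T=P_2P_1,\qquad T_\theta=(1-\theta)I+\theta T,\qquad\mathbb D_\theta=\{\lambda\in\mathbb C:|1-\theta+\theta\lambda|\le1\}.$$

We write $L_i^0$ and $T^0$ for the empty configuration. By (2.3), the error in the observed state and in the control is

$$e^k:=\gamma\|y^k\|^2_{L^2(\omega_o)}+\alpha\|u^k\|^2_{L^2(\omega_c)}=Q(z_1^k)-Q(z_2^k).$$

**Assumption 2.1.**

- **(H1)** *Consistency.* $N_1\cap N_2=\{0\}$, and $Z_0:=N_1+N_2$ is a product $X_0\times\Xi_0$ of dense subspaces of $X$ and $X^*$.
- **(H2)** *Stability for the Laplace equation.* For the empty configuration the method is well posed, and the spectrum of $T^0$ lies in $\mathbb D_\theta$.

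The first part of (H1) says that the two transmission conditions together imply continuity of the Cauchy data. For the Dirichlet–Neumann method, $Z_0=Z$. For conditions $\partial_{\mathbf n_i}(y,p)^\top+A_i(y,p)^\top$, we have $Z_0=\Lambda^2\times\Lambda^2$ if the $A_i$ are constant matrices with invertible sum. We have $Z_0=Z$ if they are bounded operators whose sum is an isomorphism from $\Lambda^2$ to $(\Lambda^*)^2$. We denote by $\Pi:Z_0\to N_2$ the projection along $N_1$. It need not be bounded.

**Definition 2.2.** *The transmission conditions are of* augmented Lagrangian type *with parameter $\tau\in(-1,1)$ if*

$$N_1=\{\xi+(1+\tau)R^*x=0\},\qquad N_2=\{\xi-(1-\tau)Rx=0\}. \tag{2.4}$$

*Here $R$ is a closed, densely defined operator from $X$ to $X^*$, the forms $\langle Rx,x\rangle$ and $\langle R^*x,x\rangle$ are nonnegative, and $R=R^*$ if $\tau\ne0$.*

**Remark 2.3.** Let $R=R^*$, let $\mathcal J_i$ be the part of the cost in $\Omega_i$, and consider

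$$\mathcal J_1+\mathcal J_2+\langle\xi,x_2-x_1\rangle+\frac\rho2\langle R(x_2-x_1),x_2-x_1\rangle.$$

Along solutions of the state equation, the variation of $\mathcal J_i$ is $(-1)^{i+1}\langle\xi_i,\delta x_i\rangle$. Hence steps 1 and 2 with (2.4) minimize this augmented Lagrangian over $\Omega_1$ with $\rho=1+\tau$, and over $\Omega_2$ with $\rho=1-\tau$. Each step ends with the multiplier update $\xi\leftarrow\xi+\rho R(x_2-x_1)$. This is a decompose-then-optimize method. It differs from the algorithm of [3], which minimizes over all subdomains jointly. For $\tau=0$, Definition 2.2 also allows a skew-symmetric part in $R$, which does not come from a penalty functional.

## 3. Convergence analysis.

Fix arbitrary nonempty open sets $U_i\subset\Omega_i$. We call a configuration *localized* if $\omega_c$ and $\omega_o$ are disjoint finite unions of balls contained in $U_1\cup U_2$.

**Theorem 3.1.** *Under (H1) and (H2), the following statements are equivalent.*

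- **(a)** *For every configuration, the method is well posed and $T_\theta$ has spectral radius at most one.*
- **(b)** *For every configuration, the method is well posed and $e^k\to0$ for all $z^0\in Z_0$.*
- **(c)** *The transmission conditions are of augmented Lagrangian type, and $\theta\le1-|\tau|$.*

*If they hold, then for every configuration and every $z^0\in Z_0$,*

$$\sum_{k\ge0}e^k\le\frac{Q(\Pi z^0)}{\theta(1-|\tau|)}. \tag{3.1}$$

*If they fail, there is a localized configuration for which the method is ill posed or $T_\theta$ has an eigenvalue of modulus greater than one.*

We call a method satisfying (b) *unconditionally convergent*. Note that the right-hand side of (3.1) does not depend on the configuration.

### 3.1. The possible subdomain problems.

Let $S_i:\Lambda\to\Lambda^*$ be the Dirichlet-to-Neumann operator of the Laplacian in $\Omega_i$. When working in $\Omega_i$, we use on $Z$ the coordinates

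$$\phi=(p,y)\in\Lambda^2,\qquad\psi=(\psi_c,\psi_o)=(S_iy-\partial_{\mathbf n_i}y,\ \partial_{\mathbf n_i}p-S_ip)\in(\Lambda^*)^2.$$

Then $L_i^0=\{\psi=0\}$, and the symmetry of $S_i$ gives

$$(-1)^{i+1}\beta(z,z')=\langle\psi_o,y'\rangle+\langle\psi_c',p\rangle. \tag{3.2}$$

Let $E:\Lambda\to L^2(\Omega_i)$ be the harmonic extension, which is compact, and let $G$ be the Dirichlet Green operator of $\Omega_i$. With $\omega_c,\omega_o$ restricted to $\Omega_i$, put

$$B=\alpha^{-1/2}E^*1_{\omega_c},\qquad C=\gamma^{1/2}E^*1_{\omega_o},\qquad F=(\gamma/\alpha)^{1/2}1_{\omega_o}G1_{\omega_c}.$$

For $\tilde p=\alpha^{-1/2}p|_{\omega_c}$ and $\tilde y=\gamma^{1/2}y|_{\omega_o}$, system (2.2) becomes $\tilde p+F^*\tilde y=B^*p|_\Gamma$ and $\tilde y-F\tilde p=C^*y|_\Gamma$. Moreover $\psi=(B\tilde p,C\tilde y)$. Thus $L_i=L_i(\mathcal K):=\{\psi=\mathcal K\phi\}$, where

$$\mathcal K=\begin{pmatrix}B&0\\0&C\end{pmatrix}\begin{pmatrix}I&F^*\\-F&I\end{pmatrix}^{-1}\begin{pmatrix}B^*&0\\0&C^*\end{pmatrix}. \tag{3.3}$$

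We call $\mathcal K$ the *response* of the configuration, or of the triple $(B,C,F)$. The inverse in (3.3) has norm at most one, so $\mathcal K$ is Lipschitz on bounded sets of triples. Computing this inverse shows that $\mathcal K$ lies in the closed cone

$$\mathcal P=\left\{\begin{pmatrix}K_c&-M^*\\M&K_o\end{pmatrix}:\ K_c,K_o,M:\Lambda\to\Lambda^*\text{ compact},\ K_c,K_o\text{ symmetric and nonnegative}\right\}.$$

Since $\langle\mathcal K\phi,\phi\rangle=\|\tilde p\|^2+\|\tilde y\|^2$, it also lies in

$$\mathcal P_0=\{\mathcal K\in\mathcal P:\ \langle\mathcal K\phi,\phi\rangle=0\text{ implies }\mathcal K\phi=0\}.$$

Appendix A proves the following converse.

**Theorem 3.2.** *The closure of the set of responses of configurations, in operator norm, is $\mathcal P$. More precisely, let $\mathcal K\in\mathcal P$ and $\varepsilon>0$. For every sufficiently small $\alpha$, with $\gamma=1/\alpha$, there are disjoint finite unions of balls $\omega_c,\omega_o\subset U_i$ whose response is within $\varepsilon$ of $\mathcal K$.*

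The cone is large enough to interpolate any finite set of Cauchy data that is strictly compatible with (2.3).

**Lemma 3.3.** *Let $\mathbf z=(z^1,\dots,z^m)$ be such that $\mathsf G=(-1)^{i+1}\beta(\mathbf z,\mathbf z)$ is SPD. Then there is $\mathcal K\in\mathcal P_0$ with $z^1,\dots,z^m\in L_i(\mathcal K)$.*

*Proof.* Identify $\Lambda^*$ with $\Lambda$ by the Riesz map. Let $H\subset\Lambda$ be a finite-dimensional space containing all $y^j,p^j,\psi_c^j,\psi_o^j$. Let $\mathsf X$ and $\mathsf Y$ have the columns $(y^j,\psi_c^j)$ and $(\psi_o^j,p^j)$ in $H\times H$. By (3.2), $\mathsf Y^\top\mathsf X=\mathsf G$.

Let $\pi$ be the orthogonal projection onto the orthogonal complement of the range of $\mathsf X$. Then $\mathsf P=\mathsf Y\mathsf G^{-1}\mathsf Y^\top+\pi$ is SPD on $H\times H$, and $\mathsf P\mathsf X=\mathsf Y$. This means

$$\psi_o^j=\mathsf P_{11}y^j+\mathsf P_{12}\psi_c^j,\qquad p^j=\mathsf P_{21}y^j+\mathsf P_{22}\psi_c^j.$$

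Solving for $\psi^j$ gives $\psi^j=\mathcal K\phi^j$ with

$$K_c=\mathsf P_{22}^{-1},\qquad M=\mathsf P_{12}\mathsf P_{22}^{-1},\qquad K_o=\mathsf P_{11}-\mathsf P_{12}\mathsf P_{22}^{-1}\mathsf P_{21}.$$

Extend these operators by zero on the orthogonal complement of $H$. Since $K_c$ and $K_o$ are SPD on $H$, we have $\mathcal K\in\mathcal P_0$. ∎

### 3.2. Well-posedness and eigenvalues.

Suppose that the method is well posed for the empty configuration. Then $N_i=\{\phi=-\Theta\psi\}$ for a bounded operator $\Theta=\Theta_i$. For $\mathcal K\in\mathcal P$, we have $Z=L_i(\mathcal K)\oplus N_i$ if and only if $I+\mathcal K\Theta$ is invertible, and then

$$P_i(\phi,\psi)=(\phi+\Theta\chi,\ \psi-\chi),\qquad\chi=(I+\mathcal K\Theta)^{-1}(\psi-\mathcal K\phi). \tag{3.4}$$

Hence $T$ depends continuously on the two responses, and $T-T^0$ is compact. Under (H2), the analytic Fredholm theorem shows that the spectrum of $T$ outside $\mathbb D_\theta$ consists of isolated eigenvalues of finite multiplicity. Such eigenvalues persist under small perturbations [10, Chapter IV].

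**Lemma 3.4.** *Let the method be well posed for the empty configuration. If it is well posed for all localized configurations, then*

$$Q\le0\text{ on }N_1,\qquad Q\ge0\text{ on }N_2. \tag{3.5}$$

*Conversely, (3.5) implies $Z=L_i(\mathcal K)\oplus N_i$ for all $\mathcal K\in\mathcal P_0$.*

*Proof.* By (3.2), condition (3.5) says that $\langle\psi,\Theta\psi\rangle\ge0$ for all $\psi$. Assume this, and let $(I+\mathcal K\Theta)\psi=0$. For $\phi=-\Theta\psi$ we get $\psi=\mathcal K\phi$ and

$$0\le\langle\mathcal K\phi,\phi\rangle=-\langle\psi,\Theta\psi\rangle\le0.$$

Thus $\psi=0$, and the Fredholm alternative proves the converse statement.

Now suppose that $\langle\psi,\Theta\psi\rangle<0$ for some $\psi$. Let $\Psi$ have the two columns $(\psi_c,0)$ and $(0,\psi_o)$, and put $\mathsf t=\Psi^*\Theta\Psi$. The four entries of $\mathsf t$ have a negative sum. For $k_1,k_2\ge0$ and $m\in\mathbb R$, set

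$$\mathsf k=\begin{pmatrix}k_1&-m\\m&k_2\end{pmatrix},\qquad\mathcal K=\Psi\mathsf k\Psi^*\in\mathcal P.$$

Then

$$\det(I+\mathsf k\mathsf t)=1+k_1\mathsf t_{11}+k_2\mathsf t_{22}+m(\mathsf t_{12}-\mathsf t_{21})+(k_1k_2+m^2)\det\mathsf t.$$

We can make this determinant negative. This is clear if $\mathsf t_{11}<0$ or $\mathsf t_{22}<0$. Otherwise $(\mathsf t_{12}+\mathsf t_{21})^2>4\mathsf t_{11}\mathsf t_{22}$, that is, $(\mathsf t_{12}-\mathsf t_{21})^2>4\det\mathsf t$. For $k_1=k_2=0$, the polynomial in $m$ then takes negative values.

The invertible operator $I+\mathcal K\Theta$ therefore has Leray–Schauder index $-1$. This index is locally constant on the invertible compact perturbations of the identity [5]. By Theorem 3.2, some localized configuration has index $-1$. Replacing its weights by $(\alpha/t,t\gamma)$, $0<t\le1$, connects its response to $0$, where the index is $1$. One of these configurations is thus ill posed. ∎

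We will often use a consequence of the Cauchy–Schwarz inequality: if $Q$ is semidefinite on a subspace, then any vector $z$ of that subspace with $Q(z)=0$ is $Q$-orthogonal to the subspace.

**Lemma 3.5.** *Assume (H1), (H2) and (3.5). Let $\mathbf z$ be a row of $m$ vectors of $Z_0$, let $\mathsf K\in\mathbb R^{m\times m}$, and put $\mathbf z'=\mathbf z+(\Pi\mathbf z)\mathsf K$. Suppose that $\beta(\mathbf z,\mathbf z)$ and $-\beta(\mathbf z',\mathbf z')$ are SPD. Then each eigenvalue $\lambda\notin\mathbb D_\theta$ of $I+\mathsf K$ is a limit of eigenvalues of $T$ for localized configurations.*

*Proof.* By Lemma 3.3, there are $\mathcal K_1,\mathcal K_2\in\mathcal P_0$ with $\mathbf z\subset L_1(\mathcal K_1)$ and $\mathbf z'\subset L_2(\mathcal K_2)$. By Lemma 3.4, the corresponding projections exist.

Let $(I+\mathsf K)c=\lambda c$ with $c\ne0$, and write $\mathbf zc=v+w$ with $v\in N_1$, $w\in N_2$. Then $\mathbf z'c=v+\lambda w$, and this vector is nonzero by definiteness. We have $P_1\mathbf z'c=\lambda\mathbf zc$ and $P_2\mathbf zc=\mathbf z'c$. So $\lambda$ is an eigenvalue of $P_2P_1$, and it is isolated. Now approximate $\mathcal K_1$ and $\mathcal K_2$ by Theorem 3.2, with the same $\alpha$. ∎

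### 3.3. Necessity of the augmented Lagrangian.

Assume (H1), (H2) and (3.5), and define on $Z_0$ the bilinear form

$$q(z,z')=Q(z,\Pi z').$$

If $z=v+w$ with $v\in N_1$, $w\in N_2$ and $Q(z)=0$, then expanding $Q(v)=Q(z-w)$ gives

$$2q(z,z)=Q(w)-Q(v)\ge0. \tag{3.6}$$

A *null frame* is a row $\mathbf z$ of vectors $(a_1,0),\dots,(a_r,0),(0,b_1),\dots,(0,b_r)$ of $Z_0$ with $\langle b_j,a_l\rangle=0$ for all $j,l$. The form $\beta$ vanishes on its span. By (3.6), the matrix $\mathsf q=q(\mathbf z,\mathbf z)$ has a nonnegative symmetric part.

**Lemma 3.6.** *Suppose that no localized configuration gives $T$ an eigenvalue with real part greater than one. Let $\mathbf z$ be a null frame for which $\mathsf q$ is invertible. Then, for every $\mathsf F\in\mathbb R^{r\times r}$, all eigenvalues of*

$$\mathsf q^{-1}\mathsf S,\qquad\mathsf S=\begin{pmatrix}0&-\mathsf F^\top\\\mathsf F&0\end{pmatrix},$$

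*lie on the imaginary axis.*

*Proof.* Suppose not. After changing the sign of $\mathsf F$ if necessary, we can choose $\eta>0$ so small that, for $\mathsf H_0=\eta I+\mathsf S$, the matrix $-\mathsf q^{-1}\mathsf H_0$ has an eigenvalue with positive real part.

The vectors of $\mathbf z$ are independent, since $\mathsf q$ is invertible. By density we can choose first $a_j^\dagger\in\Xi_0$ and then $b_j^\dagger\in X_0$ such that

$$\langle a_j^\dagger,a_l\rangle=\langle b_j,b_l^\dagger\rangle=\delta_{jl},\qquad\langle a_j^\dagger,b_l^\dagger\rangle=0.$$

Let $\mathbf z_\varepsilon$ consist of the vectors $(a_j,\varepsilon^2a_j^\dagger)$ and $(\varepsilon^2b_j^\dagger,b_j)$. Then $\beta(\mathbf z_\varepsilon,\mathbf z_\varepsilon)=\varepsilon^2I$. For a matrix $\mathsf H$, put

$$\mathbf z'=\mathbf z_\varepsilon-\varepsilon(\Pi\mathbf z_\varepsilon)\mathsf q^{-1}\mathsf H,\qquad\Phi(\varepsilon,\mathsf H)=\varepsilon^{-1}\beta(\mathbf z',\mathbf z').$$

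The function $\Phi$ is a polynomial. Let $I_a$ and $I_b$ be the projections onto the first and the last $r$ coordinates. Then $\beta(\mathbf z,\Pi\mathbf z)=2I_b\mathsf q$ and $\beta(\Pi\mathbf z,\mathbf z)=2\mathsf q^\top I_a$, so that

$$\Phi(0,\mathsf H)=-2(I_b\mathsf H+\mathsf H^\top I_a)=-2\begin{pmatrix}\mathsf H_{11}^\top&0\\\mathsf H_{21}+\mathsf H_{12}^\top&\mathsf H_{22}\end{pmatrix}.$$

In particular $\Phi(0,\mathsf H_0)=-2\eta I$. The linear map sending $\mathsf H$ to the skew-symmetric part of $\Phi(0,\mathsf H)$ is onto the skew-symmetric matrices. By the implicit function theorem, there are $\mathsf H_\varepsilon\to\mathsf H_0$ for which $\Phi(\varepsilon,\mathsf H_\varepsilon)$ is symmetric.

For small $\varepsilon>0$, this matrix is negative definite, and $I-\varepsilon\mathsf q^{-1}\mathsf H_\varepsilon$ has an eigenvalue with real part greater than one. Lemma 3.5 gives a contradiction. ∎

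This spectral condition forces an algebraic identity.

**Proposition 3.7.** *Suppose that no localized configuration gives $T$ an eigenvalue with real part greater than one. Then $q$ does not vanish identically on $X_0\times\{0\}$, nor on $\{0\}\times\Xi_0$. Moreover, there is $\tau\in\mathbb R$ such that*

$$q(z,z')-q(z',z)=\tau W(z,z')\qquad\text{for all }z,z'\in Z_0. \tag{3.7}$$

*Proof.* Let $J$ be the rotation by $\pi/2$ in $\mathbb R^2$. For a symmetric $2\times2$ matrix $\mathsf s$ we have $\det(\mathsf s+\kappa J)=\det\mathsf s+\kappa^2$. Hence a nonsymmetric $2\times2$ matrix with nonnegative symmetric part is invertible.

*Step 1: mixed pairs.* Let $\langle b,a\rangle=0$, and consider the null frame $(a,0),(0,b)$. If $\mathsf q$ were not symmetric, it would be invertible and $\mathsf q^{-1}J$ would have nonzero trace. This contradicts Lemma 3.6.

So the left-hand side of (3.7), evaluated at $z=(a,0)$ and $z'=(0,b)$, vanishes whenever $\langle b,a\rangle$ does. For each $a\ne0$ it is therefore a multiple of $b\mapsto\langle b,a\rangle$. By linearity in $a$, the factor does not depend on $a$. This defines $\tau$ and proves (3.7) for mixed pairs.

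*Step 2: every subspace $\mathcal E$ of finite codimension in $\{0\}\times\Xi_0$ contains a plane on which $q$ is nondegenerate.* Suppose not. By the opening observation, $q$ is symmetric on $\mathcal E$. It is also nonnegative and of rank at most one there. Passing to a smaller subspace of finite codimension, we may assume that $q=0$ on $\mathcal E\times\mathcal E$.

For $z\in\mathcal E$, the $X$-component of $\Pi z$ then lies in the annihilator of $\mathcal E$ in $X$, which is finite-dimensional. Shrinking $\mathcal E$ again, we may assume that this component is zero.

Thus $z=(0,b)\in\mathcal E$ splits into $v=(0,b-\xi)\in N_1$ and $w=(0,\xi)\in N_2$. Since $Q(v)=Q(w)=0$, the vector $v$ is $Q$-orthogonal to $N_1$, and $w$ is $Q$-orthogonal to $N_2$. For $z'=(a,0)$ it follows that

$$q(z,z')-q(z',z)=Q(v-w,z')=\tfrac12\langle b-2\xi,a\rangle.$$

By Step 1 this equals $\frac\tau2\langle b,a\rangle$. Hence $\Pi z=\frac{1-\tau}2z$ on $\mathcal E$. Since $\Pi$ is a projection, $\mathcal E\subset N_i$ for $i=1$ or $i=2$.

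The closure of $\mathcal E$ has finite codimension in $\{0\}\times X^*$. It therefore contains a nonzero element of the infinite-dimensional space $L_i^0\cap(\{0\}\times X^*)$. This contradicts $L_i^0\cap N_i=\{0\}$. The same argument applies to $X_0\times\{0\}$, and the first assertion of the proposition follows.

*Step 3: $q$ is symmetric on each factor.* Suppose that $q$ is not symmetric on the span of $(a_1,0)$ and $(a_2,0)$. Apply Step 2 to the space of all $z=(0,b)$ with

$$\langle b,a_j\rangle=q(z,(a_j,0))=q((a_j,0),z)=0,\qquad j=1,2.$$

We obtain a null frame with $r=2$ and $\mathsf q^{-1}=\operatorname{diag}(\mathsf g_a,\mathsf g_b)$. Here $\mathsf g_a=\mathsf s_a+\kappa_aJ$ and $\mathsf g_b=\mathsf s_b+\kappa_bJ$ are invertible, $\mathsf s_a$ and $\mathsf s_b$ are symmetric and nonnegative, and $\kappa_a\ne0$.

The matrix $(\mathsf q^{-1}\mathsf S)^2$ is block diagonal with first block $-\mathsf g_a\mathsf F^\top\mathsf g_b\mathsf F$. By Lemma 3.6, the eigenvalues of $\mathsf g_a\mathsf F^\top\mathsf g_b\mathsf F$ are real and nonnegative. Take $\det\mathsf F=\pm1$, with the sign chosen so that $\kappa_a\kappa_b\det\mathsf F\ge0$. Then

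$$2\sqrt{\det\mathsf g_a\det\mathsf g_b}\le\operatorname{tr}(\mathsf g_a\mathsf F^\top\mathsf g_b\mathsf F)=\operatorname{tr}(\mathsf s_a\mathsf F^\top\mathsf s_b\mathsf F)-2\kappa_a\kappa_b\det\mathsf F\le\operatorname{tr}(\mathsf s_a\mathsf F^\top\mathsf s_b\mathsf F).$$

Diagonalize $\mathsf s_a$ and $\mathsf s_b$ by rotations, and take $\mathsf F=\operatorname{diag}(t,\pm1/t)$ in these bases. The infimum of the right-hand side over $t>0$ is $2\sqrt{\det\mathsf s_a\det\mathsf s_b}$. Since $\kappa_a\ne0$, this is strictly smaller than the left-hand side, a contradiction.

Exchanging the two factors shows that $q$ is also symmetric on $\{0\}\times\Xi_0$. Since $W$ vanishes on each factor, (3.7) follows. ∎

For $z=v+w$ and $z'=v'+w'$, the left-hand side of (3.7) equals $Q(v,w')-Q(w,v')$. So (3.7) is equivalent to

$$\begin{cases}(1-\tau)\beta(v,w)+(1+\tau)\beta(w,v)=0&\text{for }v\in N_1,\ w\in N_2,\\\tau W=0&\text{on }N_1\times N_1\text{ and on }N_2\times N_2.\end{cases} \tag{3.8}$$

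Real eigenvalues now give the bound on the relaxation parameter.

**Lemma 3.8.** *If no localized configuration gives $T$ an eigenvalue outside $\mathbb D_\theta$, then $\theta\le1-|\tau|$.*

*Proof.* By Proposition 3.7 and (3.6), there is $z=(0,b)$ with $q(z,z)=1$. Write $z=v+w$ with $v=(-x,\xi_1)\in N_1$ and $w=(x,\xi_2)\in N_2$. Equations (3.6) and (3.8) give $\langle\xi_1,x\rangle=1+\tau$ and $\langle\xi_2,x\rangle=1-\tau$. Hence

$$Q(v+tw)=(t-1)\bigl(2+(t-1)(1-\tau)\bigr).$$

This is positive for $t$ slightly larger than $1$. If $\theta>1-\tau$, it is negative at $1-2/\theta$, and so also at some $t'<1-2/\theta$. For $t$ close to $1$, the ratio $t'/t$ lies outside $\mathbb D_\theta$. Lemma 3.5, applied to $\mathbf z=v+tw$ and $\mathbf z'=v+t'w$, gives a contradiction.

Thus $\theta\le1-\tau$. Starting from $z=(a,0)$ gives the same formula with $-\tau$ in place of $\tau$, so $\theta\le1+\tau$. ∎

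**Lemma 3.9.** *Assume only (H1), well-posedness for the empty configuration, (3.5), and (3.8) with $|\tau|<1$. Then the transmission conditions are of augmented Lagrangian type with parameter $\tau$.*

*Proof.* Let $(0,\xi)\in N_2$. This vector is $Q$-orthogonal to $N_2$, and by (3.8) also to $N_1$. Hence $\xi$ annihilates $X_0$, and $\xi=0$. So $N_2$ is the graph of a closed operator, which we write as $(1-\tau)R$. In the same way, $N_1$ is a graph.

Next, $N_i$ is maximal among the subspaces on which $Q$ has the sign required in (3.5). Indeed, a larger such subspace would contain a nonzero $z\in L_i^0$. This vector would be $Q$-orthogonal to $N_i$ and to $L_i^0$, hence to $Z$, which is impossible.

By (3.8), $N_1$ is contained in

$$\widetilde N=\{(x,\xi):\ \langle\xi,x'\rangle+(1+\tau)\langle Rx',x\rangle=0\text{ for all }x'\in D(R)\}.$$

For $(x,\xi)\in\widetilde N$, the vector $z=((1+\tau)x,(1-\tau)\xi)$ is $Q$-orthogonal to $N_2$. If $Q(z)$ were positive, maximality would give $z\in N_2$ and thus $Q(z)=0$. So $Q\le0$ on $\widetilde N$, and maximality gives $\widetilde N=N_1$.

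Since $N_1$ is a graph, $D(R)$ is dense, and (2.4) holds. If $\tau\ne0$, the second line of (3.8) says that $R$ and $R^*$ are both symmetric, so $R=R^*$. ∎

### 3.4. Convergence of the augmented Lagrangian methods.

The following estimate adapts known arguments. For $\tau=0$ it is the energy estimate of [12, 1]. For $\tau\ne0$ it is a linear version of the Lyapunov analysis of [14], and it has the same threshold for $\theta$.

**Proposition 3.10.** *Assume (H1), well-posedness for the empty configuration, and statement (c) of Theorem 3.1. Then the method is well posed for every configuration, and (3.1) holds.*

*Proof.* Well-posedness follows from Lemma 3.4. All iterates lie in $Z_0$ if $z^0$ does.

*Case 1: $\tau=0$.* The spaces $N_1$ and $N_2$ are $Q$-orthogonal. Let $w^k=\Pi z^k$. Then $z_1^k=v+w^k$ and $z_2^k=v+\tilde w$ for some $v\in N_1$ and $\tilde w\in N_2$. Hence $e^k=Q(w^k)-Q(\tilde w)$. Since $w^{k+1}=(1-\theta)w^k+\theta\tilde w$ and $Q$ is convex on $N_2$,

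$$Q(w^{k+1})\le Q(w^k)-\theta e^k.$$

Summation gives (3.1).

*Case 2: $\tau\ne0$.* Here $R=R^*$, and $R$ is injective by (H1). We give $D(R)$ the inner product $(x,x')=\langle Rx,x'\rangle$, with norm $|\cdot|$. The elements of $Z_0$ are the pairs $(x,R\eta)$ with $x,\eta\in D(R)$.

Put $h=\eta+(1+\tau)x$. Step 1 of the algorithm preserves $h$, and its result $(x_1,R\eta_1)$ depends only on $h$. Write $\eta_1=\mathcal Ah$. Then

$$(\mathcal Ah,h')=(\eta_1,\eta_1')+(1+\tau)(\eta_1,x_1'),\qquad((I-\mathcal A)h,h)=(1+\tau)(\eta_1,x_1)+(1+\tau)^2|x_1|^2.$$

By (2.3), $\mathcal A$ is symmetric and $0\le\mathcal A\le I$. Therefore the operator

$$\mathcal Mh:=\eta_1+(1-\tau)x_1=\mathcal Ah+\frac{1-\tau}{1+\tau}(I-\mathcal A)h$$

is symmetric and positive definite, and $\mathcal M\le\frac{1+|\tau|}{1+\tau}I$.

Let $\delta=x_2-x_1$. Steps 2 and 3 give $\eta_2=\eta_1+(1-\tau)\delta$ and $h^{k+1}=h^k+2\theta\delta$. Consequently

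$$e^k=(\eta_1,x_1)-(\eta_2,x_2)=-(\mathcal Mh^k,\delta)-(1-\tau)|\delta|^2,$$

and

$$(\mathcal Mh^{k+1},h^{k+1})-(\mathcal Mh^k,h^k)\le-4\theta e^k-4\theta\Bigl(1-\tau-\theta\,\frac{1+|\tau|}{1+\tau}\Bigr)|\delta|^2.$$

The last bracket is nonnegative because $\theta\le1-|\tau|$. Summing, and using $Q(\Pi z^0)=(1-\tau)|h^0|^2/4$, we obtain (3.1). ∎

*Proof of Theorem 3.1.* Proposition 3.10 shows that (c) implies (b) and (3.1).

Assume (b), and suppose that the spectrum of $T$ contains some $\lambda\notin\mathbb D_\theta$. Then $Tz=\lambda z$ for some $z\ne0$. Since $(\lambda-1)z=(Tz-P_1z)+(P_1z-z)$, the real and imaginary parts of $z$ lie in $Z_0$. The sum of their errors at step $k$ is $|1-\theta+\theta\lambda|^{2k}$ times its initial value. By (b), this value is zero. The right-hand sides of (2.2) then vanish for $P_1z$ and $Tz$, so $T^0z=\lambda z$. This contradicts (H2), and (a) follows.

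Finally, suppose that for all localized configurations the method is well posed and $T$ has no eigenvalue outside $\mathbb D_\theta$. Lemma 3.4, Proposition 3.7 and Lemmas 3.8 and 3.9 give (c). This proves both that (a) implies (c) and the last assertion. ∎

## 4. Consequences for known methods.

### 4.1. Methods that treat state and adjoint state separately.

The most direct form of optimize-then-decompose imposes scalar transmission conditions on $y$ and on $p$. Each $N_i$ is then the product of a subspace of $X$ and a subspace of $X^*$. We call such a method *decoupled*.

We call the method *standard* if $N_i=V_i\times V_i^\perp$, as happens when the same self-adjoint condition is used for $y$ and $p$. Examples are the Dirichlet–Neumann method and Robin–Robin methods with local or nonlocal symmetric coefficients. The classical overlapping Schwarz method also takes this form for localized configurations, if the sets $U_i$ avoid the overlap. One places $\Gamma$ inside the overlap, and the Robin coefficients are the Dirichlet-to-Neumann operators of its two halves.

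**Corollary 4.1.** *Let a decoupled method satisfy (H1), and (H2) for some $\theta$. Then there is a localized configuration for which the method is ill posed, or for which $T$ has an eigenvalue with real part greater than one. In the second case the iteration diverges for every positive relaxation parameter. For a standard method, the second case always occurs.*

*Proof.* The projection $\Pi$ maps $\{0\}\times\Xi_0$ into itself, so $q$ vanishes on this space. The alternative follows from Lemma 3.4 and Proposition 3.7. For a standard method $Q=0$ on $N_i$, so the method is always well posed by Lemma 3.4. ∎

Decoupled conditions are invariant under scaling of $p$. We may therefore take $\gamma=1$ in this corollary, as in the model problem of [3].

A divergent iteration can still be a useful preconditioner. The next result, which recalls the theorem of [9] on GMRES, shows that no uniform error bound can be recovered in this way.

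**Theorem 4.2.** *Let a standard method satisfy (H1) and be well posed for the empty configuration. Fix an initial error $z^0=(x^0,\xi^0)\in N_2$ with $x^0\ne0$ and $\xi^0\ne0$. Let $m\ge1$, and let $\mathsf G_1,\mathsf G_2$ be SPD matrices of size $m$. Denote by $\mathbf z_i=(z_i^0,\dots,z_i^{m-1})$ the iterates for $\theta=1$. Then there are localized configurations for which the Gram matrices $(-1)^{i+1}\beta(\mathbf z_i,\mathbf z_i)$ are arbitrarily close to $\mathsf G_i$, $i=1,2$.*

*Proof.* Since $N_2$ is a complement of $L_2^0$, both $V_2$ and $V_2^\perp$ are infinite-dimensional. Choose $w^0=z^0,w^1,\dots,w^m\in N_2$ whose $X$-components are independent and whose $X^*$-components are independent.

We have $V_1\cap V_2=\{0\}$ and $V_1^\perp\cap V_2^\perp=\{0\}$. By choosing $v^0,\dots,v^{m-1}\in N_1$, we can therefore give arbitrary values to all the numbers

$$\mathsf U_{jl}=\beta(v^j,w^l),\qquad\mathsf V_{jl}=\beta(w^j,v^l).$$

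Put $z_1^j=v^j+w^j$ and $z_2^j=v^j+w^{j+1}$. Since $\beta$ vanishes on each $N_i$, these vectors have the required Gram matrices if

$$\mathsf U_{jl}+\mathsf V_{jl}=(\mathsf G_1)_{jl},\qquad\mathsf U_{j,l+1}+\mathsf V_{j+1,l}=-(\mathsf G_2)_{jl},\qquad0\le j,l<m.$$

Set $\mathsf V_{0l}=0$ and $\mathsf U_{jm}=0$. The equations then determine the remaining entries row by row.

Lemma 3.3 gives $\mathcal K_i\in\mathcal P_0$ with $z_i^j\in L_i(\mathcal K_i)$. By Lemma 3.4 the method is well posed for these responses, and by construction its iterates are the $z_i^j$. Theorem 3.2 and (3.4) finish the proof. ∎

A Krylov method returns affine combinations of the unrelaxed iterates. Take $\mathsf G_1=\mathsf G_2=\operatorname{diag}(t,t^2,\dots,t^2)$ with $t$ large. The smallest error of an affine combination is then close to $t/(1+(m-1)/t)$ in each subdomain. This is arbitrarily large, although $z^0$ is fixed, and it is almost the error of the first iterate.

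In contrast, for a method satisfying (c), estimate (3.1) shows that the mean of the first $m$ iterates has error at most $Q(\Pi z^0)/(m\theta(1-|\tau|))$ for every configuration.

### 4.2. Robin conditions with matrix coefficients.

**Corollary 4.3.** *Consider the conditions $\partial_{\mathbf n_i}(y,p)^\top+A_i(y,p)^\top$, where $A_1,A_2$ are constant real $2\times2$ matrices with invertible sum. Statement (a) of Theorem 3.1 holds if and only if*

$$A_1=\begin{pmatrix}a&-(1-\tau)b\\(1+\tau)c&a'\end{pmatrix},\qquad A_2=\begin{pmatrix}-a'&-(1+\tau)b\\(1-\tau)c&-a\end{pmatrix},$$

*where $b,c>0$, $(a-a')^2<4bc$, $\tau(a-a')=0$ and $\theta\le1-|\tau|$. In that case (b) and (3.1) hold as well.*

*Proof.* Write $A_i=\begin{pmatrix}a_i&-b_i\\c_i&a_i'\end{pmatrix}$. Let $v\in N_1$ and $w\in N_2$ have the traces $(y_1,p_1)$ and $(y_2,p_2)$. Then

$$\begin{aligned}\beta(v,w)&=\int_\Gamma-c_1y_1y_2-(a_1'+a_2)p_1y_2+b_2p_1p_2,\\\beta(w,v)&=\int_\Gamma c_2y_1y_2+(a_1+a_2')y_1p_2-b_1p_1p_2,\end{aligned}$$

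and for $z,z'\in N_i$,

$$(-1)^i\beta(z,z')=\int_\Gamma c_iyy'+(a_i'-a_i)py'+b_ipp'.$$

For $|\tau|<1$, comparing coefficients shows that (3.8) is equivalent to the stated form of the matrices with $\tau(a-a')=0$. Then $\det(A_1+A_2)=4bc-(a-a')^2\ne0$, and (3.5) is equivalent to $b,c>0$ and $(a-a')^2<4bc$. Since (a) contains (H2), and (2.4) implies (3.5) and (3.8), necessity follows from Theorem 3.1.

For the converse, note that $Q$ is definite on $N_i$ and vanishes on $L_i^0$. The Fredholm alternative for the Robin problem gives well-posedness for the empty configuration. Lemma 3.9 and Proposition 3.10 then give (c) and (3.1).

It remains to check the spectral condition in (H2). On the Robin data, which parametrize $Z/N_1$, the operator $T^0$ is a compact perturbation of the identity, because $\Lambda$ embeds compactly in $\Lambda^*$. So a spectral value outside $\mathbb D_\theta$ would be an eigenvalue, with an eigenvector $z$ in the complexification of $Z_0$ and $\Pi z\ne0$. This is impossible: the proof of Proposition 3.10 provides a positive definite quadratic function of $\Pi z^k$ that does not increase. ∎

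If both subdomains use the same matrix $A$, the criterion becomes

$$\operatorname{tr}A=0,\qquad\det A>0,\qquad A_{21}>0,\qquad\theta\le1.$$

The choice $a=a'=\tau=0$ gives conditions of Benamou's form [1]. They correspond to the penalty $\frac c2\|y_1-y_2\|^2_{L^2(\Gamma)}+\frac1{2b}\|\partial_{\mathbf n}y_1-\partial_{\mathbf n}y_2\|^2_{L^2(\Gamma)}$. Adding any positive multiple of the identity to $A$, that is, the usual Robin term, destroys unconditional stability.

## 5. Conclusions.

For two subdomains and the Poisson equation, we determined all methods satisfying Assumption 2.1 that converge for every choice of control region, observation region and weights. Up to a skew-symmetric term, they are obtained by decomposing first and then minimizing an augmented Lagrangian in alternating directions. In this sense the approach proposed in [3] is necessary for unconditional convergence.

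The counterexamples use small balls and a large ratio $\gamma/\alpha$, and our proof does not quantify either. The theorem does not cover transmission conditions tuned to the configuration, and it does not say which method is fastest on a given problem. Quantitative versions, fixed meshes and more than two subdomains are not treated here.

## Appendix A. Proof of Theorem 3.2.

We work in one subdomain $\Omega_i$. A *multipole* is a distribution supported at one point of $U_i$. For a finitely supported distribution $b$, define $\hat b\in\Lambda^*$ by $\langle\hat b,\varphi\rangle=\langle b,E\varphi\rangle$. The potential $Gb$ is harmonic outside the support of $b$.

Consider finitely many such distributions, divided into *actuators* $b_j$ and *sensors* $c_l$, so that no point carries both an actuator and a sensor. They define a triple

$$B=(\hat b_j)_j,\qquad C=(\hat c_l)_l,\qquad F_{lj}=\langle c_l,Gb_j\rangle=\langle b_j,Gc_l\rangle,$$

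and hence a response (3.3). The response depends continuously on the positions. It does not change under an orthogonal recombination of the actuators, or of the sensors. A *device* is such a family consisting of multipoles at distinct points.

**Lemma A.1.** *The responses of devices are dense in $\mathcal P$.*

*Proof.* Identify $\Lambda^*$ with $\Lambda$. By compactness, it suffices to approximate operators whose blocks act in a finite-dimensional space, with $K_c$ and $K_o$ SPD on that space. Such an operator is the response of the triple

$$F=K_o^{-1/2}MK_c^{-1/2},\qquad B=K_c^{1/2}(I+F^*F)^{1/2},\qquad C=K_o^{1/2}(I+FF^*)^{1/2}.$$

Fix two points $s\ne s'$ of $U_i$. If all derivatives of $E\varphi$ vanish at $s'$, then $\varphi=0$ by analyticity. By the Hahn–Banach theorem, we can approximate the $m$ columns of $C$ by functionals $\hat c_l$ of multipoles at $s'$. For a close enough approximation, the $\hat c_l$ are independent.

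We claim that the vectors $(\hat b,(\langle b,Gc_l\rangle)_l)$, with $b$ a multipole at $s$, are dense in $\Lambda^*\times\mathbb R^m$. Let $(\varphi,t)$ annihilate them, and put $c=\sum t_lc_l$. Then $E\varphi+Gc$ vanishes to infinite order at $s$, and hence on the connected set $\Omega_i\setminus\{s'\}$. It is thus a multipole at $s'$, and its Laplacian is $-c$. So $c$ annihilates harmonic functions, and $\hat c=0$. This gives $t=0$ and then $\varphi=0$, which proves the claim.

We can therefore approximate the columns of $B$ and $F$ simultaneously by multipoles at $s$. Finally, we move all multipoles slightly so that they sit at distinct points. ∎

To replace multipoles by point masses, we use a sensor to suppress an unwanted combination of actuators.

**Lemma A.2.** *Consider a sequence of families $(b_j),(c_l)$ of fixed size with bounded triples. Add to each family an actuator $\kappa$ and a sensor $t\delta_s$, $t\ge1$. Suppose that along the sequence*

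- *$\hat\delta_s$ and the numbers $Gb_j(s)$ are bounded;*
- *$\hat\kappa$ and the numbers $\langle c_l,G\kappa\rangle$ are $O(t)$;*
- *$|G\kappa(s)|/t\to\infty$.*

*Then the change in the response tends to zero.*

*Proof.* Put $g=G\kappa(s)$. In the matrix inverted in (3.3), the two new unknowns have the diagonal block $\begin{pmatrix}1&tg\\-tg&1\end{pmatrix}$. Its inverse has norm at most $1/(t|g|)$. The couplings of these unknowns to the old ones, and the new columns of $B$ and $C$, are $O(t)$.

Eliminating the new unknowns therefore changes the old matrix and the outer factors of (3.3) by $O(t/|g|)$, and adds a term of the same size. Since the old inverse has norm at most one, the result follows. ∎

**Lemma A.3.** *The response of any device is a limit of responses of devices made of point masses.*

*Proof.* *Step 1: the induction.* Adding to a multipole the Laplacian of a multipole at the same point does not change the triple, so we identify multipoles that differ in this way. Powers of linear forms span the homogeneous polynomials. Hence a multipole placed, say, at the origin can be written as

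$$b=\sum_{j=1}^{r}a_j(\mathbf e_j\cdot\nabla)^k\delta_0+(\text{terms of order less than }k),\qquad|\mathbf e_j|=1. \tag{A.1}$$

Its *type* is the smallest possible pair $(k,r)$ in lexicographic order. Point masses have $k=0$.

We will show that a multipole with $k\ge1$ can be replaced by multipoles of smaller type, with an arbitrarily small change in the response. The lemma then follows by induction on the largest type in the device and on the number of multipoles of that type. Exchanging actuators and sensors only permutes the blocks of the response and changes signs, so it suffices to treat an actuator $b$.

*Step 2: the potential of $b$.* Let (A.1) be minimal, with $k\ge1$. Write

$$\sum_ja_j(\mathbf e_j\cdot\zeta)^k=Y(\zeta)+|\zeta|^2\widetilde Y(\zeta),$$

with $Y$ harmonic and homogeneous of degree $k$. By minimality, $Y\ne0$. For a radial function $f(\varrho)$, $\varrho=|s|$, we have the classical identity $Y(\nabla)f=Y(s)(\varrho^{-1}\partial_\varrho)^kf$. Applying it to the fundamental solution gives

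$$Gb(s)=c_{k,d}\,|s|^{2-d-k}\bigl(Y(s/|s|)+o(1)\bigr)\quad\text{as }s\to0,\qquad c_{k,d}\ne0. \tag{A.2}$$

In the next two steps we find $\mu,\nu$ of smaller type such that $\mu+\nu$ equals or approximates $b$. We replace $b$ by the two actuators $\sqrt2\mu$ and $\sqrt2\nu$. After an orthogonal recombination, these become $\mu+\nu$ and $\kappa=\nu-\mu$. We then place a sensor $t\delta_s$ at a zero $s$ of $G(\mu+\nu)$ near the origin, so that $G\kappa(s)=2G\nu(s)$.

All other multipoles stay away from the origin, so the first hypothesis of Lemma A.2 holds. It remains to check the other two.

*Step 3: the case $r\ge2$.* Take $\nu=a_r(\mathbf e_r\cdot\nabla)^k\delta_0$, $\mu=b-\nu$ and $t=1$. Let $Y_\nu$ be the harmonic polynomial associated with $\nu$. By minimality of $r$, it is not a multiple of $Y$.

There is a point of the unit sphere where $Y=0$ and $Y_\nu\ne0$. Otherwise, $Y$ and $Y_\nu$ would solve the same Dirichlet eigenvalue problem on a nodal domain of $Y$ in the sphere. Since $Y$ has one sign there, the eigenvalue is the first one, which is simple. So $Y_\nu$ would be a multiple of $Y$.

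Choose a closed spherical cap around this point on which $Y_\nu\ne0$. By the maximum principle and homogeneity, $Y$ takes both signs on the cap. By (A.2), $Gb$ has zeros $s\to0$ with $s/|s|$ in the cap, and $|G\nu(s)|\to\infty$ along these zeros. Thus Lemma A.2 applies. Once $s$ is fixed, we move $\nu$ slightly away from $\mu$ to obtain a device.

*Step 4: the case $r=1$.* Take $\nu=(-1)^kk!\,a_1\varepsilon^{-k}\delta_{\varepsilon\mathbf e_1}$ and $t=\varepsilon^{-k}$. By Taylor's formula, there is a multipole $\mu$ of order less than $k$ at the origin, depending on $\varepsilon$, such that $\mu+\nu\to b$ in the dual of $C^{k+1}$ near the origin as $\varepsilon\to0$. The triple with $\mu+\nu$ in place of $b$ thus converges to the original triple. Also, $\kappa=2\nu-(\mu+\nu)$ satisfies the second hypothesis of Lemma A.2.

Since $Y$ has mean zero on the sphere, (A.2) shows that $Gb$ takes both signs on each small sphere $|s|=\varrho$. So does $G(\mu+\nu)$, once $\varepsilon<\varrho$ is small enough. The sphere is connected because $d\ge2$, so it contains a zero $s$. Let $\varrho\to0$. Then $|G\kappa(s)|/t$ is a fixed positive multiple of the Green function $G(s,\varepsilon\mathbf e_1)$, which tends to infinity. Lemma A.2 applies again. ∎

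*Proof of Theorem 3.2.* We saw in Section 3.1 that all responses lie in the closed set $\mathcal P$. By Lemmas A.1 and A.3, it remains to approximate a device with actuators $a_j\delta_{s_j}$ and sensors $a_l'\delta_{s_l'}$. After changing signs and dropping zero terms, we may assume that all coefficients are positive.

Let $\gamma=1/\alpha$. Let $\omega_c$ be the union of the balls of volume $\alpha a_j^2$ centered at $s_j$, and $\omega_o$ the union of the balls of volume $\alpha(a_l')^2$ centered at $s_l'$. For small $\alpha$, these balls are disjoint and contained in $U_i$.

The functions $E\varphi$ with $\|\varphi\|_\Lambda\le1$ are uniformly Lipschitz near the centers, and the Green function is Lipschitz near each pair $(s_l',s_j)$. Replacing them on each ball by their values at the centers therefore changes $B$, $C$ and $F$ by $o(1)$ in norm as $\alpha\to0$.

The modified operators vanish on functions with mean zero on each ball. In the bases of normalized indicator functions, they are exactly the triple of the device. By the Lipschitz continuity of (3.3), the responses converge. ∎
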